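\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Work}{\mathrm{Work}}
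\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Solve}{\textsc{Solve}}

\title{Optimality Guarantees for Imperfectly Learned\\ Branch-and-Cut Policies in Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned Branch-and-Cut (B\&C) policies are trained to predict single decisions, but are judged by the size of the whole search tree. Existing generalization bounds do not compare this size with the size $\OPT$ of the smallest tree, and small prediction errors are known to cause exponential blow-ups. We show that the blow-up can be avoided by changing how the policy is executed. We give a randomized probing procedure that uses the policy as a black box. If at each node the policy proposes an optimal decision with probability at least $\gamma>0$, the procedure solves $\cO_\gamma(\OPT^{6+\log_2(1/\gamma)})$ linear programs in expectation. For every $\eta>0$, a sufficiently small constant error rate gives $\cO_\eta(\OPT^{1+\eta})$. These bounds are independent of the dimension and of the tree depth, and they cover cutting planes and general disjunctions. For an arbitrary policy, we bound the work in terms of its cross-entropy on a chain of at most $\log_2\OPT$ visited nodes. This yields an agnostic learning guarantee relative to $\OPT$, and shows that weak learnability of the decisions suffices to learn a polynomially efficient solver. The optimal tree can be replaced throughout by the tree of any reference solver. In an oracle model, we prove that the exponent $\log_2(1/\gamma)$ is asymptotically optimal, and that neither near-perfect average accuracy nor near-perfect predictions of subtree sizes can give a polynomial bound.
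\end{abstract}

\section{Introduction}\label{sec:intro}

Branch-and-Cut (B\&C) is the standard exact method for a mixed-integer program (MIP) $\min\{\mathbf{c}^{\mathsf T}\x \mid \x\in P\cap X\}$, where $P$ is a rational polyhedron and $X=\Z^{n_1}\times\R^{n_2}$. Its central task is to prove a bound. Given a cutoff $z$, such as the value of an incumbent solution or $+\infty$, it must show that no feasible point has value below $z$. We study this task, and return to unknown cutoffs in Remark~\ref{rem:cutoff}.

A \emph{node} is a polyhedron $\sN\subseteq P$. It is \emph{pruned} if its linear program (LP) is infeasible or has value at least $z$. An \emph{action} at $\sN$ is a pair $(D_0,D_1)$ of disjoint sets, each a halfspace or empty, with $\sN\cap X\subseteq D_0\cup D_1$. Branching uses two halfspaces, for example $x_j\le t$ and $x_j\ge t+1$. A cutting plane uses one halfspace and the empty set. Algorithm~\ref{alg:bnc} is the usual way of executing a policy that chooses these actions.

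\begin{algorithm}[H]
\caption{Branch-and-Cut Driven by a Policy}\label{alg:bnc}
\begin{algorithmic}[1]
\State $\cL\gets\{P\}$.
\While{$\cL\neq\emptyset$}
  \State Remove a node $\sN$ from $\cL$ and solve its LP.
  \If{$\sN$ is not pruned}
    \State Obtain an action $(D_0,D_1)$ from the policy; add $\sN\cap D_0$ and $\sN\cap D_1$ to $\cL$.
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

A learned policy typically computes scores $f(\sN,a,\w)$ with a linear model or a neural network. The scores define a distribution $\pi_\w(a\mid\sN)\propto\exp f(\sN,a,\w)$, and the parameters $\w$ are fitted to the decisions of an expert. Let $\OPT(\sN)$ be the least number of leaves of a B\&C tree for $\sN$, over a fixed family of allowed actions, and let $\OPT=\OPT(P)$. Call an action \emph{optimal} at $\sN$ if some smallest tree for $\sN$ starts with it. The natural question is whether a policy that often proposes optimal actions lets us solve the instance with effort comparable to $\OPT$.

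For Algorithm~\ref{alg:bnc} the answer is no. Consider binary variables $x_1,\dots,x_n,y_1,\dots,y_n$ with constraints $x_j\le 1/2$ for all $j$ and $\sum_jx_j\ge1/2$, and allow variable branching. Then $\OPT=n+1$, and every unfixed $x_j$ is an optimal choice. Let the policy put mass $\varepsilon$ on the first unfixed $y_j$, if there is one, and spread the remaining mass evenly over the unfixed $x_j$. At every node it is right with probability at least $1-\varepsilon$. Yet sampling from it leaves $(1+\varepsilon)^{n-1}$ unpruned nodes at depth $n-1$ in expectation. Following its most likely action gives at least $2^n$ leaves once $n>1/\varepsilon$.

This paper shows that the answer becomes yes when Algorithm~\ref{alg:bnc} is replaced by a procedure that tests proposals before accepting them. The policy then needs to be right only with constant probability.

\section{Prior work and our contributions}\label{sec:prior}

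\subsection{Related empirical work}

\paragraph{Learning to branch and to cut.} Khalil et al.~\cite{khalil} learn a linear ranking that imitates strong branching. Gasse et al.~\cite{gasse} train a graph neural network for the same purpose with the cross-entropy loss, and Paulus et al.~\cite{paulus} imitate a lookahead rule for cuts. Such models do not reproduce their experts exactly. In the experiments of~\cite{gasse}, the top-ranked variable often differs from the expert's choice, while a short list of top-ranked variables usually contains it. A constant error rate is therefore the relevant regime.

\paragraph{Learning tree sizes.} A second approach predicts the size of the subtree below a decision and branches to minimize the prediction, as in~\cite{etheve}. Our results separate these two kinds of training signal.

\subsection{Related theoretical work}

Balcan et al.~\cite{balcan18,balcan21} initiated the study of generalization for B\&C policies, and Khalife and Lodi~\cite{khalife} proved sample complexity lower bounds for learning cuts. Our starting point is the work of Cheng and Basu~\cite{cb25}, who bound the pseudo-dimension for piecewise polynomial scoring functions, including ReLU networks. Their bounds are linear in the number $M$ of rounds of B\&C and control the gap between training and test performance. They ask how the choice and quality of the expert affect the learned policy, and whether closeness to true optimality can be guaranteed.

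The available evidence has been negative. Strong branching can be exponentially worse than the best tree~\cite{dey}, and its tree can grow when the relaxation is tightened~\cite{shah}. In a later paper, Cheng and Basu~\cite{cb26} show that arbitrarily small score errors can enlarge the tree exponentially, and that $k$ deviations from strong branching can cost a factor $2^{\Omega(k)}$. Direct minimization of empirical tree size is NP-hard in simple models~\cite{sharma}.

Without learning, a variable-branching tree for a problem with $n$ binary variables can be found in time $n^{\cO(\log\OPT)}$ by the recursion of Ehrenfeucht and Haussler~\cite{eh} and Beame and Pitassi~\cite{bp}. Time polynomial in the input size and $\OPT$ is impossible under standard assumptions~\cite{ar,rezende,gp}, so an accurate and fast policy has to exploit the distribution of instances. We borrow from this recursion the idea of solving the easier child first and only then accepting a decision, which also underlies probing in MIP solvers~\cite{savelsbergh}. Its analysis, however, loses a factor of up to $n$ for each halving of the tree size, even with a short list of candidates, because up to $n$ useless decisions may be accepted in a row. With cuts or general disjunctions there is no such limit on useless decisions. We remove this loss with random heavy-tailed budgets, a device related to the restart schedules of Luby et al.~\cite{luby}.

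Levin tree search~\cite{orseau18} finds one goal state with work at most its depth divided by the probability of its path. This bound is exponential in the depth at a constant error rate, although it can be improved given additional rerooting information~\cite{orseau24}. Learning-augmented exact algorithms~\cite{attias,belova} use noisy predictions of a solution to speed up exponential-time search. Neither line of work competes with the smallest B\&C tree of the given instance. Our learning procedures build on interactive imitation learning~\cite{rb,dagger} and on boosting~\cite{fs,brukhim}.

\subsection{Our contribution}

All logarithms are to base two unless written $\ln$. Work includes every LP that is solved, also in attempts that are later discarded.
\begin{enumerate}
\item \emph{Any constant accuracy gives polynomial work.} Accuracy $\gamma$ at each node gives expected work $\cO_\gamma(\OPT^{6+\log(1/\gamma)})$ (Theorem~\ref{thm:weak}). The errors may be adversarial.
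\item \emph{Small errors give nearly linear work.} For every $\eta>0$, an error rate below a constant $\varepsilon(\eta)$ gives $\cO_\eta(\OPT^{1+\eta})$. More generally, the work of any policy is controlled by its errors on one chain of at most $\log\OPT$ visited nodes (Theorem~\ref{thm:chain}).
\item \emph{Learning guarantees relative to the optimum.} We prove an agnostic bound whose sample size is logarithmic in the work limit $M$ (Theorem~\ref{thm:agnostic}). We also convert any weak learner for the decisions into a polynomially efficient solver, with polynomial training time (Theorem~\ref{thm:boost}).
\item \emph{Which supervision works.} Optimal decisions qualify, and so do decisions replayed from any one recorded tree per instance (Proposition~\ref{prop:experts}). In an oracle model, the exponent in the first item is tight up to $\cO(\log\log(1/\gamma))$. In the same model, average accuracy $1-o(1)$ on an optimal tree does not give polynomial work, and neither do $(1+o(1))$-accurate subtree sizes (Theorem~\ref{thm:lower}).
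\end{enumerate}
To our knowledge, these are the first bounds polynomial in $\OPT$ for B\&C policies that err at a constant rate. Section~\ref{sec:general} develops them for general splitting processes, and Section~\ref{sec:bnc} specializes them to B\&C. The proofs are in the appendices.

\section{General Framework and Work Bounds}\label{sec:general}

A \emph{splitting process} has a set $\cS$ of states, some of which are \emph{terminal}. Each nonterminal state $u$ has a nonempty countable set $\cA^u$ of actions. An action $a\in\cA^u$ produces two successors $u[a,0]$ and $u[a,1]$, both of which must be solved. A \emph{certificate} for $s$ is a finite binary tree that is generated from $s$ by actions and has only terminal leaves. A \emph{policy} $\pi$ assigns a distribution $\pi(\cdot\mid u)$ on $\cA^u$ to each nonterminal $u$.

\begin{definition}\label{def:expert}
Let $V:\cS\to[1,\infty)$. An action $a\in\cA^u$ is \emph{correct} if $V(u[a,0])+V(u[a,1])\le V(u)$. We call $V$ an \emph{expert} if
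\begin{enumerate}
\item[(E1)] $V(u[a,i])\le V(u)$ for all nonterminal $u$, all $a\in\cA^u$ and $i\in\{0,1\}$;
\item[(E2)] every nonterminal state has a correct action.
\end{enumerate}
The \emph{accuracy} $q(u)$ of $\pi$ at $u$ is the probability that $a\sim\pi(\cdot\mid u)$ is correct.
\end{definition}

Following correct actions from $s$ gives a certificate with at most $V(s)$ leaves. Condition (E1) says that a subproblem is never harder than its parent. By (E2), nonterminal states have $V\ge2$.

Algorithm~\ref{alg:probe} has three parameters $k$, $d$ and $r$. It never evaluates $V$, so each guarantee below holds for every expert. Whatever it returns is a valid certificate, regardless of the policy.

\begin{algorithm}[H]
\caption{Randomized Probing, with Parameters $k,d,r$}\label{alg:probe}
\begin{algorithmic}[1]
\Function{Probe}{$s,B$} \Comment{the budget $B$ is a power of two}
  \If{$s$ is terminal} \Return success \EndIf
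  \If{$B=1$} \Return failure \EndIf
  \State $\cL\gets\{s\}$ and $T\gets\lfloor kB\rfloor$.
  \For{$t=1,\dots,T$}
    \State Choose any $u\in\cL$. Draw $a\sim\pi(\cdot\mid u)$ and generate $u[a,0]$, $u[a,1]$.\label{line:step}
    \If{a coin with bias $\min\{1,d/T\}$ shows heads}
      \State Replace $u$ in $\cL$ by $u[a,0]$ and $u[a,1]$. \Comment{a \emph{split}}
    \Else
      \State Draw $i\in\{0,1\}$ uniformly, and an integer $Y\ge0$ with $\Pr[Y\ge y]=2^{-y}$.
      \State $G\gets\min\{2^Y,B/2\}$.
      \If{\Call{Probe}{$u[a,i],G$} succeeds} replace $u$ in $\cL$ by $u[a,1-i]$. \EndIf
    \EndIf
    \State Delete terminal states from $\cL$.
    \If{$\cL=\emptyset$} \Return success, with the certificate formed by the replacements \EndIf
  \EndFor
  \State \Return failure
\EndFunction
\Function{Solve}{$s$}
  \For{round $j=1,2,\dots$}
    \State Call \Call{Probe}{$s,2^j$} up to $rj$ times, and stop at the first success.
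  \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

A \emph{step} is one execution of line~\ref{line:step}, at any level of the recursion. It uses one sample from the policy and two tests for being terminal. We let $\Work$ be one plus the number of steps of $\Solve(s)$. The certificate returned has at most $\Work$ leaves.

\subsection{Worst-case work bounds}\label{sec:worst}

\begin{theorem}\label{thm:weak}
Let $V$ be an expert and $\gamma\in(0,1]$. Suppose that each sampled action is correct with probability at least $\gamma$, conditionally on the past. The policy may depend on the history. With $k=\lceil16/\gamma\rceil$, $d=0$ and $r=\lceil\log(144/\gamma)\rceil$,
\[
\E[\Work]\le 4r\,\bigl(2V(s)\bigr)^{6+\log(1/\gamma)}.
\]
\end{theorem}

The idea is as follows. A correct action at $u$ has a \emph{light} successor, whose value $x$ is at most $V(u)/2$. Solving that successor lowers the remaining value by at least $x$. The algorithm does not know $x$, but its budget $G$ reaches $x$ with probability about $1/x$. The expected progress per iteration is therefore $\Omega(\gamma)$, whatever $x$ is. A probe can also succeed on an incorrect action, and the algorithm cannot detect this. By (E1), no progress is lost when it happens.

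For example, suppose that the ten highest-scoring actions always include a correct one. Sampling uniformly among them gives expected work $\cO(V(s)^{9.33})$, however they are ranked.

\begin{remark}
If $V$ is an expert, then so is $V^p$ for $p\ge1$. Thus approximately optimal actions are also covered. For $p=2$, an action whose successors both have value $0.7\,V(u)$ is correct.
\end{remark}

\subsection{Data-dependent work bounds}\label{sec:dependent}

We now drop the uniform assumption on the accuracy and bring the exponent close to one.

\begin{definition}\label{def:chain}
A \emph{chain} is a possibly empty sequence $\sigma=(u_1,u_2,\dots)$ of nonterminal states, each reachable from the previous one, with $V(u_{i+1})\le V(u_i)/2$. The \emph{trace} of a run is the tree rooted at $s$ in which each step at a node $u$ adds the two generated successors as new children of $u$. Such a node $u$ is \emph{expanded}. A run \emph{visits} $\sigma$ if the states of $\sigma$ occur, in order, as expanded nodes on one path of the trace.
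\end{definition}

A chain reachable from $s$ has at most $\log V(s)$ states, even if the trace is very deep.

\begin{theorem}\label{thm:chain}
For every $\eta\in(0,1]$ there are parameters $k,d,r$ and constants $\varepsilon\in(0,1/2)$, $C\ge2$, with $\log(C/\varepsilon)=\cO(\eta^{-1}\log(2/\eta))$, such that the following holds for every expert and every policy. Define the \emph{penalties}
\[
\rho(u)=\begin{cases}1&\text{if }q(u)\ge1-\varepsilon,\\ C/q(u)&\text{otherwise,}\end{cases}
\qquad\qquad \Gamma(\sigma)=\prod_{u\in\sigma}\rho(u),
\]
where $C/0=\infty$. There is a random variable $Z\ge1$ with $\E Z\le C^3$ such that, at every moment of $\Solve(s)$, the work so far is at most
\[
Z\cdot\bigl(V(s)\,\widehat\Gamma\bigr)^{1+\eta},
\]
where $\widehat\Gamma$ is the largest penalty of a chain visited so far. In particular, if $q(u)\ge1-\varepsilon$ for all nonterminal $u$, then $\E[\Work]\le C^3V(s)^{1+\eta}$.
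\end{theorem}

In Algorithm~\ref{alg:bnc}, every error on a path can double the work. Here errors are charged at most once for each halving of $V$.

We next express the bound through the usual training loss. Suppose that the expert names a correct action $a^*(u)$ at each nonterminal state. The \emph{cross-entropy} of $\pi$ on a chain is
\[
\ell(\sigma,\pi)=\sum_{u\in\sigma}\log\frac1{\pi(a^*(u)\mid u)}.
\]
Let $\pi^\sharp$ be the policy that plays a most likely action of $\pi$ with probability $1-\varepsilon$, and samples from $\pi$ otherwise. Put $\kappa=3\log(C/\varepsilon)=\cO(\eta^{-1}\log(2/\eta))$.

\begin{corollary}\label{cor:ce}
Run $\Solve(s)$ with $\pi^\sharp$ and the parameters of Theorem~\ref{thm:chain}. Let $\widehat\Lambda$ be the largest value of $\ell(\sigma,\pi)$ over the chains visited so far. For both $(\alpha,\beta)=(1+\eta,\kappa)$ and $(\alpha,\beta)=(\kappa,1+\eta)$, the work so far is at most
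$Z\,V(s)^{\alpha}\,2^{\beta\widehat\Lambda}$, where $Z\ge1$ and $\E Z\le2^\kappa$.
\end{corollary}

For instance, suppose that every chain has cross-entropy at most $\lambda\log V(s)$, with $0<\lambda\le1/2$. Choosing $\eta=\sqrt{\lambda\log(1/\lambda)}$ gives expected work $\cO_\lambda\bigl(V(s)^{1+\cO(\sqrt{\lambda\log(1/\lambda)})}\bigr)$.

\subsection{Learning guarantees}\label{sec:learning}

Let instances $I$ be drawn independently from an unknown distribution $\cD$. Each instance has a root state $s_I$, and states record the instance they belong to. The expert $(V,a^*)$ can be queried on training instances only.

Fix a class $\Pi$ of policies with positive action probabilities, and a work limit $M\ge2$. An \emph{online learner with regret $\Reg$} chooses a policy $\pi_t$, not necessarily in $\Pi$, from the earlier chains $\sigma_1,\dots,\sigma_{t-1}$. For all sequences of $N$ chains of length at most $\log M$, it must satisfy
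\[
\sum_{t=1}^N\ell(\sigma_t,\pi_t)\le\inf_{\pi\in\Pi}\sum_{t=1}^N\ell(\sigma_t,\pi)+\Reg .
\]

We train as follows. For $t=1,\dots,N$, draw $I_t\sim\cD$ and run $\Solve(s_{I_t})$ with $\pi_t^\sharp$ until it finishes or its work reaches $M$. Give the learner a visited chain $\sigma_t$ that maximizes $\ell(\cdot,\pi_t)$, which dynamic programming on the trace finds. If $V(s_{I_t})>M$, give it the empty chain instead. Finally, output a uniformly random iterate $\widehat\pi$.

Let $\Lambda(I,\pi)$ be the supremum of $\ell(\sigma,\pi)$ over the chains reachable from $s_I$.

\begin{theorem}\label{thm:agnostic}
Let $\Work$ be the work of $\Solve$ with $\widehat\pi^\sharp$ on a fresh instance $I\sim\cD$. For both pairs $(\alpha,\beta)$ of Corollary~\ref{cor:ce},
\[
\E\log\min\{\Work,M\}\le\kappa+\alpha\,\E\log V(s_I)+\beta\left(\inf_{\pi\in\Pi}\E\,\Lambda(I,\pi)+\frac{\Reg}{N}\right).
\]
The term $\E\,\Lambda(I,\pi)$ may be replaced by the expected average loss of $\pi$ on the collected chains. Moreover:
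\begin{enumerate}
\item[(a)] For finite $\Pi$, one can achieve $\Reg=\log|\Pi|\cdot\log M$.
\item[(b)] For policies $\pi_\w(a\mid u)\propto\exp(\w^{\mathsf T}\phi(u,a))$ on finite action sets, with $\|\phi\|_2\le1$ and $\|\w\|_2\le R$, online gradient descent achieves $\Reg=\cO(R\sqrt N\log M)$.
\end{enumerate}
\end{theorem}

The theorem compares geometric means, as is customary in MIP benchmarking. It does not assume that $\Pi$ contains the expert. For networks of any architecture with $W$ parameters of $p$ bits each, $N=\lceil\kappa Wp\log M\rceil$ instances reduce the cost of estimation to a factor of two. The learner in (a) is not computationally efficient in general, while the one in (b) is.

The next result needs only average accuracy, but requires it under every distribution on states. A \emph{$\gamma$-weak learner} receives a confidence $\delta'$ and expert-labeled samples from an arbitrary distribution $\mu$ on the nonterminal states of instances in the support of $\cD$. In time polynomial in $1/\delta'$ it returns a deterministic policy $\psi$. With probability at least $1-\delta'$, this policy satisfies $\Pr_{u\sim\mu}[\psi(u)\text{ is correct}]\ge\gamma$.

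\begin{theorem}\label{thm:boost}
Suppose that a $\gamma$-weak learner exists. Given $M\ge2$ and $\delta\in(0,1)$, let
\[
Q=\Bigl\lceil 8\,\delta^{-1}\lceil\log(576/\gamma)\rceil\,(2M)^{8+\log(1/\gamma)}\Bigr\rceil .
\]
With $\mathrm{poly}(Q)$ training instances, steps, expert queries and calls to the weak learner, one can construct a time-dependent policy for which $\Solve$ satisfies
$\Pr[\,V(s_I)\le M\text{ and }\Work>Q\,]\le\delta$.
The probability is over the training, the fresh instance $I$ and the run.
\end{theorem}

For fixed $\gamma$, both training and solving are polynomial in $M$ and $1/\delta$. When $\gamma<1/2$, voting among weak predictors need not identify a correct action. It only gives a distribution with constant mass on correct actions, which is what Theorem~\ref{thm:weak} requires.

\section{Application to Branch-and-Cut}\label{sec:bnc}

Take the nodes of Section~\ref{sec:intro} as states and the pruned nodes as terminal states, and let $\sN[(D_0,D_1),i]=\sN\cap D_i$. A certificate is then a B\&C tree, and its number of leaves is one plus its number of branchings and cuts. A step solves at most two LPs.

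We assume that $\OPT<\infty$ and that the family of actions is \emph{hereditary}: an action allowed at $\sN$ is allowed at every $\sN'\subseteq\sN$. Variable disjunctions, general split disjunctions, inequalities valid for the Chv\'atal--Gomory or split closure of the node, and unions of these families are all hereditary. Note that this allows branching on a variable whose current LP value is integral, and a policy may need to propose such variables in order to be accurate.

Let $\cT$ be any certificate for $P$, and let $P_v$ be the polyhedron at its vertex $v$. We say that $\sN$ \emph{straddles} an internal vertex $v$ if $\sN\cap P_v$ is contained in neither of the polyhedra at the children of $v$. Let $V_\cT(\sN)$ be one plus the number of vertices that $\sN$ straddles.

\begin{proposition}\label{prop:experts}
\begin{enumerate}
\item[(a)] The function $\OPT(\cdot)$ is an expert, and its correct actions are the optimal actions.
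\item[(b)] The function $V_\cT$ is an expert, and $V_\cT(P)$ is at most the number of leaves of $\cT$. At an unpruned node $\sN$, the action of the deepest vertex $v$ with $\sN\subseteq P_v$ is correct. This action and $V_\cT(\sN)$ can be computed with $\cO(|\cT|)$ LPs.
\end{enumerate}
\end{proposition}

Part (b) shows that supervision does not require optimal trees. One solves each training instance once, with strong branching or any other method, and labels every other node by replaying that tree. Together with Theorems~\ref{thm:weak} and~\ref{thm:chain}, the proposition gives the following.

\begin{corollary}\label{cor:bnc}
If a policy proposes an optimal action with probability at least $\gamma$ at every unpruned node, then Algorithm~\ref{alg:probe} builds a B\&C tree by solving $\cO_\gamma(\OPT^{6+\log(1/\gamma)})$ LPs in expectation. If $\gamma\ge1-\varepsilon(\eta)$, then $\cO_\eta(\OPT^{1+\eta})$ LPs suffice. If accuracy is measured against $V_\cT$, the same bounds hold with the number of leaves of $\cT$ in place of $\OPT$.
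\end{corollary}

Theorems~\ref{thm:agnostic} and~\ref{thm:boost} likewise apply to both experts.

\begin{remark}[Unknown optimal value]\label{rem:cutoff}
Suppose that feasible points have integer values in $[-U,U]$, with optimum $z^*$. Let $\cT$ be a tree in which each leaf has LP value above $z^*$ (possibly $+\infty$) or has only integer-feasible LP optima. For an integer $z$, declare a node terminal if its LP value exceeds $z$ or the LP solver returns a point of $X$. For $z\le z^*$, every subpolyhedron of a leaf of $\cT$ is terminal. The proof of Proposition~\ref{prop:experts}(b) then shows that $V_\cT$ is an expert for all these cutoffs. A certificate for $z$ either proves $z^*>z$ or exhibits an optimal solution at a leaf. Hence binary search on $z$, treating a timeout as $z>z^*$, solves the MIP in $\cO(\log U)$ runs. If the accuracy hypothesis holds for $V_\cT$, a timeout of $\cO(\delta^{-1}\log U)$ times the expected work bound gives failure probability at most $\delta$.
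\end{remark}

We finally ask whether weaker predictions could suffice. An \emph{oracle algorithm} accesses a MIP by querying arbitrary partial assignments of its binary variables. It receives an LP solution or a report of infeasibility, together with the \emph{advice} at that node. It may be randomized and has unlimited computing power. It must output a variable-branching certificate, and its \emph{cost} is the number of queries plus the number of leaves of the output.

\begin{theorem}\label{thm:lower}
For each kind of advice below, there are arbitrarily large $S$ and families of infeasible MIPs with $\OPT=S$, with $n\le S$ binary variables, and with $\cO(n)$ continuous variables and constraints, that have the following property. If an oracle algorithm succeeds within cost $Q$ with probability at least $1/2$ on every member of the family, then $Q$ satisfies the stated bound.
\begin{enumerate}
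\item[(a)] The advice is a policy of accuracy at least $2^{-\lambda}$ at every unpruned node, for a fixed integer $\lambda\ge4$. Then $Q\ge\frac12S^{\lambda-2\log\lambda-2}$.
\item[(b)] The advice is a policy that reproduces, with probability one, the decisions of an optimal tree at all but a fraction $S^{-1/2}$ of its internal nodes. Then $Q\ge S^{(1/2-o(1))\log S}$.
\item[(c)] The advice is an estimate $\widehat V$ with $\OPT(\sN)\le\widehat V(\sN)\le(1+o(1))\OPT(\sN)$ at every node. Then $Q\ge S^{\Omega(\log S/\log\log S)}$.
\end{enumerate}
\end{theorem}

By (a) and Corollary~\ref{cor:bnc}, the best exponent for accuracy $\gamma$ in this model is $(1+o(1))\log(1/\gamma)$ as $\gamma\to0$. The uniform policy has accuracy at least $1/n$, so cost $S^{\cO(\log S)}$ is achievable on these families with no advice at all. The advice in (b) and (c) is therefore of little use in the worst case. In contrast to (c), exact values of $\OPT(\cdot)$ would reveal an optimal tree in $\cO(nS)$ queries.

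\section{Conclusions and Future Work}

Local prediction quality does control the total effort of B\&C, provided that the expert is monotone and that proposals are probed before they are accepted. Any constant accuracy gives work polynomial in the size of the smallest tree, and the exponent tends to one with the error rate. Predictions of actions tolerate constant errors, whereas predictions of subtree sizes can fail even with vanishing relative error.

Several questions remain. The constants in Theorem~\ref{thm:chain} are far too large for direct use, and we have not tested the procedure computationally. Reusing failed probes may help, and could lead to an error threshold $\varepsilon$ that is polynomial in $\eta$. The exact exponent for a given accuracy is open. Our lower bounds concern oracle access, and it would be interesting to match them for algorithms that read the constraints. Finally, our learners need solved training instances, and we do not know which assumptions would permit efficient training without them.

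\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:budget}
Let $B\ge2$ be a power of two, and let $G=\min\{2^Y,B/2\}$ as in Algorithm~\ref{alg:probe}. Then $\Pr[G=2^y]\le2^{-y}$ for all integers $y\ge0$, and $\Pr[G\ge g]\ge1/(2g)$ for all real $g\in[1,B/2]$.
\end{lemma}
\begin{proof}
The event $G=2^y$ implies $Y\ge y$. For the second claim, let $2^y$ be the least power of two that is at least $g$. Then $2^y\le B/2$ and $2^y<2g$, so $\Pr[G\ge g]=2^{-y}\ge1/(2g)$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $\tau\le T$ be a stopping time, and let $X_1,\dots,X_T\ge0$. Suppose that, on the event $\tau\ge t$, the conditional expectation of $X_t$ given the history before time $t$ is at least $\mu>0$. If $\E\sum_{t\le\tau}X_t\le A$, then $\Pr[\tau=T]\le A/(\mu T)$.
\end{lemma}
\begin{proof}
The event $\tau\ge t$ is determined before time $t$. Hence
$A\ge\sum_{t=1}^T\E[X_t\mathbf 1_{\tau\ge t}]\ge\mu\sum_{t=1}^T\Pr[\tau\ge t]\ge\mu T\Pr[\tau=T]$.
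\end{proof}

For a correct action at $u$, the \emph{light successor} is the one with the smaller value of $V$, with ties resolved in favor of index $0$. Its value $x$ satisfies $1\le x\le V(u)/2$, and the other successor has value at most $V(u)-x$. All statements about a call of \Probe{} hold conditionally on everything that precedes the call.

\section{Proofs of the results from Sections~\ref{sec:worst} and~\ref{sec:dependent}}

\subsection{Proof of Theorem~\ref{thm:weak}}

\emph{Cost of one call.} Let $W_h$ be the supremum, over states and histories, of the expected number of steps of a call with budget $2^h$. Then $W_0=0$, and Lemma~\ref{lem:budget} gives
\[
W_h\le k2^h\Bigl(1+\sum_{y<h}2^{-y}W_y\Bigr).
\]
The numbers $E_h=1+\sum_{y\le h}2^{-y}W_y$ therefore satisfy $E_0=1$ and $E_h\le(k+1)E_{h-1}$. Consequently $W_h\le2^hE_h\le(2k+2)^h\le\nu^h$, where $\nu=36/\gamma$.

\emph{Success of one call.} We claim that $\Probe(s,B)$ succeeds with probability at least $1/2$ whenever $V(s)\le B$. We use induction on $B$. The claim is clear for terminal $s$, which covers $B=1$. Otherwise, since $d=0$, the list $\cL$ consists of a single state $u$ until it becomes empty. By (E1), the potential $\sum_{u\in\cL}V(u)$ never increases, and it starts at $V(s)\le B$.

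Consider an iteration, and condition on a correct action whose light successor has value $x\le B/2$. This successor is selected with probability $1/2$. The budget satisfies $G\ge x$ with probability at least $1/(2x)$. Given both events, the recursive call succeeds with probability at least $1/2$ by induction, and the potential then falls by at least $x$. Thus every iteration lowers the potential by at least $\gamma/8$ in conditional expectation.

Apply Lemma~\ref{lem:drift}, with $\tau$ the number of iterations and $X_t$ the decrease in iteration $t$. Failure requires $\tau=T=kB$, so it has probability at most $8B/(\gamma kB)\le1/2$.

\emph{Summing over rounds.} We may assume that $s$ is nonterminal. Let $h=\lceil\log V(s)\rceil\ge1$. Each round $j\ge h$ fails with probability at most $2^{-r}\le1/(4\nu)$. The expected number of steps is therefore at most
\[
\sum_{j\le h}rj\nu^j+\sum_{i\ge1}r(h+i)\nu^{h+i}(4\nu)^{-i}\le2rh\nu^h+r\nu^h\Bigl(\frac h3+\frac49\Bigr)\le3rh\nu^h .
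\]
Since $h(36/64)^h\le1$ and $2^h\le2V(s)$, we have $h\nu^h\le(64/\gamma)^h\le(2V(s))^{6+\log(1/\gamma)}$. Adding one gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}

Let $\theta=\eta/4$, and let $K$ be the least power of two with $K\ge3/\theta$. Set
\[
\Delta=(512K)^{1/\theta},\qquad k=\frac1K,\qquad d=32\Delta,\qquad r=3,\qquad\varepsilon=\frac1{4d},\qquad C=512K(d+1).
\]
Then $\log(C/\varepsilon)=\cO(\eta^{-1}\log(2/\eta))$.

\begin{lemma}\label{lem:cost}
A call with budget $B$ makes at most $B^{1+\theta}$ steps in expectation.
\end{lemma}
\begin{proof}
We use induction on $B$, the case $B=1$ being trivial. By Lemma~\ref{lem:budget},
\[
\E G^{1+\theta}\le\sum_{0\le y<\log B}2^{\theta y}\le\frac{B^\theta}{2^\theta-1}\le\frac{2B^\theta}\theta .
\]
The expected number of steps is thus at most $(B/K)(1+2B^\theta/\theta)\le3B^{1+\theta}/(K\theta)\le B^{1+\theta}$.
\end{proof}

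A chain $\sigma$ is a \emph{witness} for $\Probe(s,B)$ if the call, including its recursive calls, visits $\sigma$ and
\[
C\,V(s)^{1+\theta}\,\Gamma(\sigma)>B .
\]

\begin{lemma}\label{lem:witness}
With probability at least $1/2$, the call $\Probe(s,B)$ succeeds or has a witness.
\end{lemma}

\begin{proof}
We use induction on $B$, and write $S=V(s)$. If $s$ is terminal, the call succeeds. If $B<CS^{1+\theta}$, and in particular if $B=1$, the empty chain is a witness. So assume that $s$ is nonterminal and $B\ge CS^{1+\theta}$. Then $T=B/K\ge512(d+1)$, and the probability of a split is $d/T\le1/2$.

For $u\in\cL$, let $v(u)$ be a node of largest penalty on the trace path from $s$ to $u$, both ends included. Let $\omega(u)=\rho(v(u))$. Once a step is taken at $u$, every node on this path has been expanded. Call $u$ \emph{clean} if $\omega(u)=1$, and \emph{tainted} otherwise. Successors of tainted nodes are tainted. We have
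\begin{equation}\label{eq:acc}
q(u)\ge1-\varepsilon\ge\tfrac12\ \text{ if $u$ is clean},\qquad q(u)\,\omega(u)\ge C/2\ \text{ if }1<\omega(u)<\infty.
\end{equation}
Indeed, in the second case either $\omega(u)\ge\rho(u)=C/q(u)$, or else $q(u)\ge1/2$ and $\omega(u)\ge C$.

An \emph{accident} is a split at a clean node with an incorrect action. Each iteration has an accident with probability at most $\varepsilon d/T$, so the probability of any accident in the $T$ iterations is at most $1/4$. Let $\tau$ be the first iteration by the end of which $\cL$ is empty, a witness has been visited, or an accident has occurred. Put $\tau=T$ if there is no such iteration. It suffices to prove $\Pr[\tau=T]\le1/4$. We do so by assigning a credit $X_t$ to each iteration $t\le\tau$.

\medskip\noindent\emph{Definition of the credits.} Let $u$ be the node chosen in iteration $t$. If $CS^{1+\theta}\omega(u)>B$, call the iteration \emph{exceptional} and set $X_t=1$. In this case the one-element chain $(v(u))$ is a witness, so $t=\tau$.

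Suppose that the iteration is not exceptional. For a correct action whose light successor has value $x$, put
\[
g=\frac{B}{\omega(u)}\Bigl(\frac xS\Bigr)^{1+\theta}.
\]
Then $g\ge Cx^{1+\theta}\ge1$, and $g\le B/2$ because $x\le S/2$. Call the iteration a \emph{hit} if the action is correct, there is no split, the light successor is selected, $G\ge g$, and the recursive call succeeds or has a witness of its own. By Lemma~\ref{lem:budget} and induction, given a correct action, a hit has probability at least
\begin{equation}\label{eq:hit}
\frac12\cdot\frac12\cdot\frac1{2g}\cdot\frac12=\frac1{16g}.
\end{equation}

Suppose that in a hit the recursive call has a witness $\sigma'$. Every state of $\sigma'$ lies below $u$ in the trace and has value at most $x\le V(u)/2\le V(v(u))/2$. Hence $v(u)$ followed by $\sigma'$ is a visited chain. The inequality $Cx^{1+\theta}\Gamma(\sigma')>G\ge g$ rearranges to $CS^{1+\theta}\omega(u)\Gamma(\sigma')>B$. So this chain is a witness for the present call, and $t=\tau$. We conclude that
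\begin{equation}\label{eq:drop}
\text{a hit at a time $t<\tau$ replaces $u$ by a state of value at most $V(u)-x$.}
\end{equation}
For an iteration that is not exceptional, define
\[
X_t=\begin{cases}
x/S&\text{for a hit at a clean node},\\
1/\Delta&\text{for a split at a clean node with a correct action and }x>S/\Delta,\\
x/(S(d+1))&\text{for a hit at a tainted node},\\
0&\text{otherwise.}
\end{cases}
\]

\medskip\noindent\emph{Each iteration earns at least $16/T$ in conditional expectation.} This is clear for an exceptional iteration. Otherwise condition on a correct action. By~\eqref{eq:hit} and $B=KT$,
\begin{equation}\label{eq:rate}
\frac xS\cdot\Pr[\text{hit}]\ge\frac{\omega(u)\,(S/x)^\theta}{16KT}.
\end{equation}
Let $u$ be clean. If $x\le S/\Delta$, the right side of~\eqref{eq:rate} is at least $\Delta^\theta/(16KT)=32/T$. If $x>S/\Delta$, splits contribute $d/(T\Delta)=32/T$. As $q(u)\ge1/2$, the expected credit is at least $16/T$. If $u$ is tainted, then~\eqref{eq:acc} and~\eqref{eq:rate} give expected credit at least
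\[
\frac{q(u)\,\omega(u)}{16KT(d+1)}\ge\frac{C}{32KT(d+1)}=\frac{16}T .
\]

\medskip\noindent\emph{The expected total credit is at most $4$.} We bound the four kinds of credit separately. Recall that no accident occurs before iteration $\tau$.
\begin{enumerate}
\item There is at most one exceptional iteration.
\item The sum of $V(u)$ over the clean $u\in\cL$ starts at no more than $S$. Before iteration $\tau$ it never increases, by (E1) and because all splits at clean nodes are correct. By~\eqref{eq:drop}, each hit at a clean node before $\tau$ lowers it by at least $x$. For such a hit at time $\tau$, the value $x$ is at most the sum just before that iteration. So these hits earn at most $1$ in total.
\item The sum of $\max\{V(u)-S/\Delta,0\}$ over the clean $u\in\cL$ also starts at no more than $S$. The function $y\mapsto\max\{y-S/\Delta,0\}$ is nondecreasing and superadditive on $[0,\infty)$, so only an accident can increase this sum. A correct split at a clean node with $x>S/\Delta$ lowers it by at least $S/\Delta$. There are therefore at most $\Delta$ such splits up to time $\tau$, and they earn at most $1$.
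\item The sum of $V(u)$ over all $u\in\cL$ starts at $S$. By (E1), only a split can increase it, and by at most $S$. As in the second item, the values $x$ of the hits at tainted nodes add up to at most $S(1+\#\text{splits})$. The expected number of splits is at most $d$, so these hits earn at most $1$ in expectation.
\end{enumerate}
Lemma~\ref{lem:drift} with $A=4$ and $\mu=16/T$ now gives $\Pr[\tau=T]\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $U_j$ be the number of steps in round $j$ of \Solve, with $U_j=0$ if this round is not reached. By Lemma~\ref{lem:cost}, its conditional expectation given the earlier rounds is at most $3j\,2^{(1+\theta)j}$. Let $F_j$ be the indicator of the event that round $j$ is reached and all of its $3j$ calls fail without a witness, and let $F_0=0$. By Lemma~\ref{lem:witness}, $\E F_j\le8^{-j}$. Define
\[
Z_0=1+\sum_{j\ge1}U_j\bigl(2^{-(1+2\theta)j}+F_{j-1}\bigr).
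\]
Using $\sum_{j\ge1}j2^{-\theta j}\le(\theta\ln2)^{-2}$ and $\theta\le1/4$, we obtain
\[
\E Z_0\le1+\sum_{j\ge1}3j\bigl(2^{-\theta j}+2^{(1+\theta)j}8^{1-j}\bigr)\le16+\frac7{\theta^2}\le K^2 .
\]

Fix a moment of the run, and let $H=2C\,V(s)^{1+\theta}\,\widehat\Gamma\ge2$. Suppose that round $j$ has begun and $F_{j-1}=0$. Then either $j=1$ or a call in round $j-1$ had a witness, and in both cases $2^j\le H$. Hence every round that has begun satisfies
$H^{1+2\theta}\bigl(2^{-(1+2\theta)j}+F_{j-1}\bigr)\ge1$.
The work so far is therefore at most
\[
Z_0H^{1+2\theta}\le4C^2Z_0\bigl(V(s)\,\widehat\Gamma\bigr)^{1+\eta},
\]
where we used $(1+\theta)(1+2\theta)\le1+4\theta$. Take $Z=4C^2Z_0$. Then $\E Z\le4C^2K^2\le C^3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ce}]
Apply Theorem~\ref{thm:chain} to $\pi^\sharp$. Let $L=\log(C/\varepsilon)\ge2$ and $\ell(u)=\log(1/\pi(a^*(u)\mid u))$.

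If $\ell(u)<1$, then $a^*(u)$ is the unique most likely action. So $\pi^\sharp$ has accuracy at least $1-\varepsilon$ at $u$, and $\rho(u)=1$. In every case $\pi^\sharp$ has accuracy at least $\varepsilon2^{-\ell(u)}$, so $\log\rho(u)\le L+\ell(u)$. Together these facts also give $\log\rho(u)\le(1+L)\ell(u)$. Since a visited chain has at most $\log V(s)$ states,
\[
\log\widehat\Gamma\le(1+L)\widehat\Lambda\qquad\text{and}\qquad\log\widehat\Gamma\le L\log V(s)+\widehat\Lambda .
\]
The claims follow because $(1+\eta)(1+L)\le3L=\kappa$ and $C^3\le2^\kappa$.
\end{proof}

\section{Proofs of the results from Section~\ref{sec:learning}}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Condition on $\pi_t$ and $I_t$, and let $\Work_t$ be the work of the untruncated run. If $V(s_{I_t})\le M$, apply Corollary~\ref{cor:ce} at the moment when the training run stops. Jensen's inequality gives $\E\log Z\le\kappa$, so
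\[
\E\log\min\{\Work_t,M\}\le\kappa+\alpha\log V(s_{I_t})+\beta\,\E\,\ell(\sigma_t,\pi_t).
\]
If $V(s_{I_t})>M$, this inequality holds because $\alpha\ge1$. In both cases $\sigma_t$ has at most $\log M$ states.

Now take expectations and average over $t$. Since $I_t$ is independent of $\pi_t$, the left side becomes the left side of the theorem. For each fixed $\pi\in\Pi$, the regret bound gives
\[
\frac1N\sum_{t}\E\,\ell(\sigma_t,\pi_t)\le\frac1N\sum_t\E\,\ell(\sigma_t,\pi)+\frac{\Reg}N\le\E\,\Lambda(I,\pi)+\frac{\Reg}N .
\]
This proves both forms of the main inequality.

For (a) we use exponential weights~\cite{cbl}. Let $H=\log M$, and let $\pi_t=\sum_{\pi\in\Pi}p_t(\pi)\,\pi$ with $p_t(\pi)\propto2^{-\sum_{i<t}\ell(\sigma_i,\pi)/H}$. The function
\[
\pi\mapsto2^{-\ell(\sigma,\pi)/H}=\prod_{u\in\sigma}\pi(a^*(u)\mid u)^{1/H}
\]
is concave, because its exponents sum to at most one. Thus $2^{-\ell(\sigma_t,\pi_t)/H}\ge\sum_\pi p_t(\pi)2^{-\ell(\sigma_t,\pi)/H}$. The product of the right sides over $t$ telescopes to $|\Pi|^{-1}\sum_\pi2^{-\sum_t\ell(\sigma_t,\pi)/H}$. Taking logarithms gives regret at most $H\log|\Pi|$.

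For (b), the function $\w\mapsto\ell(\sigma,\pi_\w)$ is convex, and its gradient has norm at most $2H/\ln2$. For convex losses with gradient norms at most $J$ on a ball of radius $R$, projected online gradient descent has regret $\cO(RJ\sqrt N)$~\cite{zinkevich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Run \Solve{} with the parameters of Theorem~\ref{thm:weak} for accuracy $\gamma/4$. As in forward training~\cite{rb}, we construct in turn the policies $\pi_1,\dots,\pi_Q$ used at steps $1,\dots,Q$. Later steps use an arbitrary policy.

Given $\pi_1,\dots,\pi_{t-1}$, let $\mu_t$ be the law of the state expanded at step $t$ on a fresh instance, with the value $\bot$ if the run has ended. We can sample from $\mu_t$ by simulation. Let $\nu=\delta/(2Q)$. We will ensure that
\begin{equation}\label{eq:boost}
\Pr[\,u\neq\bot\text{ and $\pi_t$ has accuracy below $\gamma/4$ at $u$}\,]\le\nu,
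\end{equation}
where the probability is over the training of $\pi_t$ and over $u\sim\mu_t$.

Let $J=\lceil(4/\gamma)\ln(2/\nu)\rceil$ and $\xi=(\nu/2)2^{-\gamma J/4}$, so that $\xi\ge\nu^2/8$. We construct deterministic policies $\psi_1,\dots,\psi_J$. Let $\varphi_i(u)=2^{-c}$, where $c$ is the number of correct actions among $\psi_1(u),\dots,\psi_i(u)$, and let $\varphi_i(\bot)=0$. The means $\Phi_i=\E_{\mu_t}\varphi_i$ are nonincreasing in $i$, and $\Phi_0\le1$.

To obtain $\psi_i$, run the weak learner with confidence $\nu/(4J)$ on the distribution proportional to $\varphi_{i-1}\mu_t$, generated by rejection sampling. Limit the number of draws so that enough samples are accepted with probability at least $1-\nu/(4J)$ whenever $\Phi_{i-1}\ge\xi$. A limit of $\mathrm{poly}(Q)$ suffices. If it is exceeded, choose $\psi_i$ arbitrarily.

With probability at least $1-\nu/2$, every stage with $\Phi_{i-1}\ge\xi$ succeeds, and in such a stage $\Phi_i\le(1-\gamma/2)\Phi_{i-1}$. In that event $\Phi_J\le\max\{\xi,e^{-\gamma J/2}\}=\xi$. Let $\pi_t$ be the uniform mixture of $\psi_1,\dots,\psi_J$. A state at which $\pi_t$ has accuracy below $\gamma/4$ has $\varphi_J>2^{-\gamma J/4}$. By Markov's inequality, such states have $\mu_t$-measure at most $\nu/2$. This proves~\eqref{eq:boost}.

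Compare the resulting run with a modified run that plays $a^*(u)$ whenever the current policy has accuracy below $\gamma/4$ at $u$. By~\eqref{eq:boost} and a union bound, the two runs can be coupled to agree during the first $Q$ steps except with probability $Q\nu=\delta/2$. Theorem~\ref{thm:weak} applies to the modified run. When $V(s_I)\le M$, its expected work is at most $\delta Q/2$, so its work exceeds $Q$ with probability at most $\delta/2$.
\end{proof}

\section{Proofs of the results from Section~\ref{sec:bnc}}

\begin{proof}[Proof of Proposition~\ref{prop:experts}]
(a) Let $\sN'\subseteq\sN$. By heredity, the actions of a certificate for $\sN$ can be applied to $\sN'$, stopping at pruned nodes. Subsets of pruned nodes are pruned, so $\OPT(\sN')\le\OPT(\sN)$. This gives (E1). At an unpruned node, $\OPT(\sN)=\min_a\bigl(\OPT(\sN[a,0])+\OPT(\sN[a,1])\bigr)$. This gives (E2) and identifies the correct actions.

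(b) If $\sN'\subseteq\sN$ and $\sN'$ straddles $v$, then $\sN$ straddles $v$. This gives (E1). The bound on $V_\cT(P)$ holds because $\cT$ has one more leaf than it has internal vertices.

Let $\sN$ be unpruned, and in particular nonempty. Siblings in $\cT$ have disjoint polyhedra, so the vertices whose polyhedra contain $\sN$ form a path from the root. Its last vertex $v$ is internal, since $\sN$ is not pruned, and $\sN$ straddles $v$. The action of $v$ is allowed at $\sN$ by heredity. Its successors are $\sN_i=\sN\cap P_{v_i}$, where $v_0,v_1$ are the children of $v$.

Consider an internal vertex $v'$ outside the subtree of $v_i$. If $v'$ is an ancestor of $v_i$, then $\sN_i$ lies in the polyhedron of a child of $v'$. Otherwise $\sN_i\cap P_{v'}=\emptyset$. So $\sN_i$ straddles only vertices in the subtree of $v_i$, and $\sN$ straddles all of these. Since $\sN$ also straddles $v$,
\[
\bigl(V_\cT(\sN_0)-1\bigr)+\bigl(V_\cT(\sN_1)-1\bigr)+1\le V_\cT(\sN)-1 .
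\]
Hence the action is correct. Finally, testing whether $\sN\cap P_v$ lies in $D_0$ or in $D_1$ takes two LPs per vertex.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

Fix integers $1\le t\le m\le D\le n$ and $h\ge1$, all known to the algorithm. For an unknown set $R\subseteq[n]$ of size $m$, consider binary variables $x_1,\dots,x_n$, a zero objective, and the constraints
\[
\sum_{j\in R}|2x_j-1|\le m-1,\qquad\sum_{j\in[n]}|2x_j-1|\le D-1,\qquad\sum_{j\in[n]}\max\{2x_j-1,0\}\le h-1 .
\]
These can be linearized with $\cO(n)$ continuous variables and constraints. There is no binary solution, since $D\le n$.

For a partial assignment $F$, let $|F|$ be the number of fixed variables, $|F|_R$ the number of fixed variables in $R$, and $|F|_1$ the number of variables fixed to one. Setting every free variable to $1/2$ minimizes all three sums at once. Hence the LP at $F$ is infeasible exactly when
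\begin{equation}\label{eq:closed}
|F|_R=m,\qquad\text{or}\qquad|F|\ge D,\qquad\text{or}\qquad|F|_1\ge h .
\end{equation}
Otherwise the oracle returns this half-integral point with the least values of the auxiliary variables. That answer does not depend on $R$.

Let $b(i,j)=\sum_{l=0}^j\binom il$ for $i,j\ge1$, and let $b(i,j)=1$ if $i\le0$ or $j\le0$. The function $b$ is nondecreasing in each argument, and $b(i,j)=b(i-1,j)+b(i-1,j-1)$ for $i,j\ge1$. We claim that
\begin{equation}\label{eq:opt}
\OPT(F)=b\bigl(\min\{m-|F|_R,\;D-|F|\},\;h-|F|_1\bigr),
\end{equation}
and that every free variable of $R$ is optimal at an unpruned node. Indeed, branching on a free variable lowers the first argument by at most one, and by exactly one if the variable is in $R$. It lowers the second argument by one in exactly one child. The claim follows by induction on the number of free variables. In particular $S=b(m,h)$. The same induction shows that a tree in which every leaf satisfies $|F|\ge D$ or $|F|_1\ge h$ has at least $b(D,h)$ leaves.

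Call $F$ \emph{revealing} if $|F|<D$ and $|F|_R\ge t$. Let $\xi=\binom mt(D/n)^t$.

\begin{lemma}\label{lem:hide}
Suppose that the advice at every nonrevealing $F$ is given by a function of $F$ that does not depend on $R$. If an oracle algorithm succeeds within cost $Q$ with probability at least $1/2$ for every $R$, then $Q\ge\min\{b(D,h),1/(2\xi)\}$.
\end{lemma}
\begin{proof}
Suppose that $Q$ is smaller than both quantities. We may assume that the algorithm queries every leaf of its output and makes at most $Q$ queries in all. Simulate it without $R$, using the given advice function and reporting infeasibility exactly when $|F|\ge D$ or $|F|_1\ge h$. By~\eqref{eq:closed}, these answers are the true ones at every nonrevealing $F$.

Choose $R$ uniformly at random. A fixed $F$ is revealing with probability at most $\xi$, by a union bound over the $t$-subsets of $R$. So with probability greater than $1/2$ no simulated query is revealing, and the true run coincides with the simulation. In that case a valid output would have only leaves with $|F|\ge D$ or $|F|_1\ge h$, and hence at least $b(D,h)>Q$ leaves. The success probability is therefore below $1/2$ for some $R$, a contradiction.
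\end{proof}

For (a) and (b) we take $h=D$, so that $S=2^m$ and $b(D,h)=2^D$. At an unpruned nonrevealing node, the policy is uniform on the free variables. At an unpruned revealing node, it plays the free variable of $R$ with the smallest index. No advice is given at pruned nodes.

\medskip\noindent\emph{Part (a).} Let $m$ be a large multiple of $\lambda$, and set $t=m-m/\lambda$, $D=\lambda m$ and $n=2^\lambda m/\lambda$. Then $D\le n$ because $\lambda\ge4$, and $n\le S$ for large $m$. At an unpruned nonrevealing node, more than $m/\lambda$ variables of $R$ are free. So the accuracy is at least $m/(\lambda n)=2^{-\lambda}$ everywhere. We have $b(D,h)=S^\lambda$ and
\[
\log(1/\xi)\ge m\Bigl(1-\frac1\lambda\Bigr)(\lambda-2\log\lambda)-m\ge m(\lambda-2\log\lambda-2).
\]
Lemma~\ref{lem:hide} gives the bound.

\medskip\noindent\emph{Part (b).} Let $m\ge4$ be even, and set $t=m/2$, $D=m^2$ and $n=2^m=S$. The tree that branches on the variables of $R$ in increasing order is optimal. The policy reproduces its decisions at all depths at least $t$. The other internal nodes form a fraction $(2^t-1)/(2^m-1)\le S^{-1/2}$ of all its internal nodes. Moreover $b(D,h)=2^{m^2}$ and $\log(1/\xi)\ge m^2/2-m\log m-m$. Lemma~\ref{lem:hide} gives the bound.

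\medskip\noindent\emph{Part (c).} Let $h\ge5$, and set $t=h$, $m=h^3+2h$, $D=h^h$ and $n=h^{2h}$. Then
\[
n\le(m/h)^h\le S\le(m+1)^h\le h^{4h},
\]
so $h=\Theta(\log S/\log\log S)$. At a revealing $F$, let $\widehat V(F)=\OPT(F)$. At a nonrevealing $F$, let
\[
\widehat V(F)=b\bigl(\min\{m,\;D-|F|\},\;h-|F|_1\bigr),
\]
which does not depend on $R$. By~\eqref{eq:opt}, $\widehat V\ge\OPT$, with equality when $|F|\ge D$. At any other nonrevealing $F$, the first arguments of $b$ in $\widehat V(F)$ and in~\eqref{eq:opt} are equal or both lie in $[m-h,m]$. Therefore
\[
\frac{\widehat V(F)}{\OPT(F)}\le\max_{0\le l\le h}\frac{\binom ml}{\binom{m-h}l}\le\Bigl(1+\frac h{m-2h}\Bigr)^h\le e^{1/h}=1+o(1).
\]
Finally, $b(D,h)\ge(D/h)^h=h^{h(h-1)}$ and $\xi\le(mD/n)^h\le h^{-h(h-4)}$. Lemma~\ref{lem:hide} gives $Q\ge\frac12h^{h(h-4)}\ge\frac12S^{(h-4)/4}$. \qed

\end{document}
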